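\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathrm{out}}
\allowdisplaybreaks

\title{Screening of Colluding Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Comparing forecasts can deter an uninformed expert who fears an informed rival. This paper determines how much screening survives when uninformed experts have no such fear and collude. Experts are risk neutral and maxmin, and there is one observation from a finite ordered set of states. A cartel may randomize jointly and make state-contingent side payments, of which a known positive fraction is lost. Honest participation must be weakly dominant for an informed expert, and strictly best when he is one of at least $k$ who report the true odds. For every $\delta>1/k$, some such contract deters every cartel whose members share two plausible distributions at Kolmogorov distance $\delta$ or more, even if no informed expert is present. With more than $k$ states, no contract does this for $\delta=1/k$. If side payments are instead costless and independent of the state, the exact threshold is a Gelfand width, which for fixed $k$ tends to the trivial value $1$ as the number of states grows.
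\end{abstract}

\section{Introduction}

A principal, Alice, wants to buy a probabilistic forecast. Several people offer one, and it may be that none of them knows the odds. Can she write a contract that pays those who do know and is worthless to those who do not, even if the latter work together?

With one expert the answer is no. Foster and Vohra \cite{FV} showed that calibration requires no knowledge of the data. Olszewski and Sandroni \cite{OS07} showed that a contract which attracts every informed expert also attracts an uninformed one, who hedges his uncertainty by randomizing his forecast. Known positive results use infinite data \cite{DF}, a nonconvex set of possible odds \cite{BBLR}, or experts who can acquire information \cite{WZ}.

With several experts, positive results rest on the presence of an informed one. Al-Najjar and Weinstein \cite{AW} and Feinberg and Stewart \cite{FS} use his forecasts to expose the others. H\"orner and Onuchic \cite{HO} study a judge who knows that exactly one of two speakers is informed. When nobody is informed the negative result returns: uninformed experts can independently pass comparative tests that pass the truth \cite{OS09}.

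The closest work is that of Barreras and Riascos \cite{BR}, who need only that an uninformed expert \emph{fears} an informed rival. Their contract pays each of two experts his Brier score, minus his rival's, plus a small bonus. It screens with one observation. As they point out, two uninformed experts defeat it by submitting the same forecast. Proposition \ref{strict} below shows that collusion defeats every contract that meets their participation requirement.

This paper removes the need for that fear. Uninformed experts may know exactly who is informed, coordinate their reports with a common random device, and insure one another. The only limit on collusion is that moving money between experts has a proportional cost, which may be arbitrarily small. In exchange, Alice names a \emph{quorum} $k$. An honest informed expert never loses in expectation, whatever the others do, but he is promised a strict gain only when at least $k$ experts report the true odds. Alice need not know which experts these are, or whether they exist.

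The main result is an exact trade-off. Measure a cartel's ignorance by the Kolmogorov diameter of the set of odds that all its members find plausible. A quorum of $k$ lets Alice deter ignorance at any prescribed level above $1/k$. If there are more than $k$ states, she cannot deter ignorance $1/k$. Neither the number of experts nor the size of the transfer cost affects this threshold. The case $k=1$ is the single-expert impossibility, and $k=2$ already excludes completely ignorant cartels of every size. Further results treat other measures of ignorance and costless side payments.

\section{The Model}

Let $S=\{1,\dots,m\}$, $m\ge2$, be the set of states and $\Delta(S)$ the set of distributions on $S$. One state will be observed. For $p\in\Delta(S)$ let $F_p(t)=p(1)+\dots+p(t)$. The Kolmogorov distance is
\[
d(p,q)=\max_{t\in S}|F_p(t)-F_q(t)|\le1 .
\]

There are $n$ risk-neutral experts. A \emph{deal} is a matrix $X\in\R^{n\times m}$ whose entry $X_i(s)$ is the payment to expert $i$ in state $s$. His expected payment under odds $p$ is $X_ip$. Each expert either rejects Alice's offer, written $f_i=\out$, or reports a forecast $f_i\in\Delta(S)$. A \emph{contract} assigns a deal $C(f)$ to each profile $f=(f_1,\dots,f_n)$, with $C_i(f)=0$ if $f_i=\out$.

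An informed expert knows the true odds. For $1\le k\le n$, a contract is \emph{$k$-admissible} if
\begin{equation}\label{adm}
C_i(p,f_{-i})\,p\ \ge\ C_i(f_i,f_{-i})\,p
\qquad\text{for all } i,\ p,\ f_i,\ f_{-i},
\end{equation}
with strict inequality whenever $f_i\neq p$ and at least $k-1$ other experts report $p$. The alternative $f_i=\out$ is included. So honesty is weakly dominant, never yields an expected loss, and yields a strict gain once the quorum is met.\footnote{By continuity, $k$ experts who report the same forecast also gain if it is close enough to the true odds.}

An uninformed expert $i$ has a closed set $\Theta_i\subseteq\Delta(S)$ of plausible odds, which contains the true odds. He judges a prospect by its worst expected value over $\Theta_i$ \cite{GS}. A \emph{cartel} is a nonempty set $G$ of experts, together with their sets $\Theta_i$. Pooling their knowledge leaves the set $\Theta_G=\bigcap_{i\in G}\Theta_i$. The cartel's \emph{ignorance} is the diameter of $\Theta_G$ in the distance $d$.

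Members can sign a binding \emph{side agreement} under which $i$ sends $\pi_{ij}(s)\ge0$ to $j$ in state $s$. As in Laffont and Tirole \cite{LT}, transfers are costly: a fraction $\tau\in[0,1]$ is lost. Member $i$ therefore nets
\[
T_i(s)=(1-\tau)\sum_{j\in G}\pi_{ji}(s)-\sum_{j\in G}\pi_{ij}(s).
\]
Alice knows $\tau$, or a lower bound on it. A \emph{plan} is a lottery over pairs $(f_G,T)$ of reports and a side agreement, drawn independently of the state, for which the expectations below exist. A plan may tell some members to reject and act only as insurers.

Outside the cartel, a set $H$ of informed experts report the true odds and everyone else rejects. The cartel knows $H$, which may be empty. If the odds are $p$, the plan gives member $i$
\[
U_i(p)=E\big[C_i(f_G,p_H,\out)+T_i\big]\,p .
\]
The plan is \emph{profitable} if $\inf_{p\in\Theta_i}U_i(p)>0$ for every $i\in G$. A contract \emph{deters} the cartel if there is no profitable plan for any $H$, including $H=\emptyset$.\footnote{A lone uninformed expert is a cartel of size one. Experts who randomize independently, with correct beliefs about one another's strategies, are using a particular plan.}

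\section{Main Result}

\begin{proposition}\label{pos}
Let $2\le k\le n$, $\tau>0$ and $\delta>1/k$. There is a $k$-admissible contract that deters every cartel with ignorance at least $\delta$. If $k\ge m$, the same holds for every $\delta>0$. Given $\rho>0$, the contract can also be chosen so that no cartel with ignorance at least $\rho$ has a profitable plan when $H\ne\emptyset$.
\end{proposition}

The idea is clearest with two experts and a continuous distribution function. They name a point $x$. The first bets at even odds that the state falls below $x$. The second takes the other side at a stake $w(x)>0$ that increases slightly with $x$, and Alice covers the difference. Let $x^*$ be the median of $p$, and weight their expected payments by $w(x^*)$ and $1$. The weighted sum is
\[
-\big(w(x)-w(x^*)\big)\big(F_p(x)-\tfrac12\big)\ \le\ 0 .
\]
Errors in both directions lower this sum, so randomizing cannot make them cancel. The weights are nearly equal, so costly side payments cannot raise it. With a small subsidy, both experts gain under $p$ only if they usually name an approximate median of $p$. They cannot do that for two distributions at a distance well above $1/2$. In the same way, $k$ experts can be held to $k-1$ quantiles, and these determine a distribution function to within $1/k$.

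To make honesty dominant, Alice lists many such deals and executes each one exactly when all its parties, judged by their own reports, want it. She also lists bets between pairs of experts, on which she charges a fee. These take over the role of the score comparison in \cite{BR} and give the last sentence of the proposition.

No other design improves the threshold.

\begin{proposition}\label{neg}
Let $1\le k\le n$. Suppose a contract gives each of the experts $1,\dots,k$ a positive expected payment whenever they all report the true odds and the others reject. For every $p_0\in\Delta(S)$ there is a matrix $A\in\R^{(k-1)\times m}$ such that the cartel $\{1,\dots,k\}$ with
\[
\Theta_1=\dots=\Theta_k=\{p\in\Delta(S):Ap=Ap_0\}
\]
has a profitable plan without side payments when $H=\emptyset$. If $k<m$, then $p_0$ can be chosen so that this cartel has ignorance at least $1/k$.
\end{proposition}

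Thus, whatever the contract, some cartel that knows only $k-1$ expected values can profit. The minimax theorem lets a cartel make any one weighted sum of its payments positive in every state. A fixed point argument chooses the weights so that every member gains under $p_0$. Only the division of the gain is then uncertain, and the division is described by $k-1$ numbers.

Define the \emph{resolution} of a quorum $k$ as the infimum of the $\delta>0$ for which some $k$-admissible contract deters every cartel with ignorance at least $\delta$. For $\tau>0$ and $2\le k\le n$, the two propositions give
\[
\text{resolution}=
\begin{cases}
1/k & \text{if } k<m,\\
0 & \text{if } k\ge m.
\end{cases}
\]

The definition applies to other measures of ignorance, including ones that do not use the order of the states. Call a norm on $\R^m$ \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. The \emph{redundancy} of a set $\Theta$ is its minimax regret under the logarithmic score,
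\[
\inf_{g\in\Delta(S)}\ \sup_{p\in\Theta}\ \sum_s p(s)\log_2\frac{p(s)}{g(s)} .
\]

\begin{proposition}\label{other}
Let $2\le k\le n$ and $\tau>0$.
\begin{enumerate}
\item[(a)] Let $m\ge2k$ and measure ignorance by the diameter of $\Theta_G$ in a symmetric norm. Let $h$ be the norm of a uniform distribution on $k$ states. The resolution lies between $h/2$ and $2h$.
\item[(b)] Let $m\ge k$ and measure ignorance by the redundancy of $\Theta_G$. The resolution lies between $\log_2(m/k)$ and $\log_2\lceil m/k\rceil$.
\end{enumerate}
\end{proposition}

For the Euclidean distance used in \cite{BR}, part (a) gives order $k^{-1/2}$, however many states there are. In total variation the resolution stays bounded away from zero while $k\le m/2$. Part (b) limits what long data sequences can add. If the state is a string of $L$ binary outcomes, complete ignorance has redundancy $L$, and a quorum of $k$ lowers the threshold by at most $\log_2k$.

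The size of the transfer cost played no part in these thresholds, but its presence did.

\begin{proposition}\label{free}
Let $2\le k\le n$ and $\tau=0$.
\begin{enumerate}
\item[(a)] If side payments may depend on the state, no $k$-admissible contract deters a cartel of $k$ experts with $\Theta_i=\Delta(S)$.
\item[(b)] If they may not, the resolution for the diameter in any norm equals
\[
g_k=\inf_{A\in\R^{(k-1)\times m}}\ \max\{\|p-q\|:\ p,q\in\Delta(S),\ Ap=Aq\}.
\]
For the Kolmogorov distance, $g_k\ge1-2m^{-1/(k-1)}$. For the Euclidean norm and $k<m$, $g_k$ is within absolute constant factors of $\min\{1,\sqrt{\ln(em/k)/k}\}$.
\end{enumerate}
\end{proposition}

The number $g_k$ is a Gelfand width. When lump sums move freely, Alice can do no better than to test $k-1$ expected values fixed in advance. Any transfer cost lets her test quantiles, which adapt to the distribution.

Finally, \eqref{adm} allows an informed expert to break even against some reports of his rivals, whereas \cite{BR} require a strict gain against all of them. That requirement cannot be kept. The following is a counterpart, for contracts and joint randomization, of the result in \cite{OS09}.

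\begin{proposition}\label{strict}
Suppose $C_i(f)f_i>0$ for every $i$ and every $f\in\Delta(S)^n$. Then the cartel of all $n$ experts has a profitable plan without side payments, even if every $\Theta_i$ is $\Delta(S)$.
\end{proposition}

Several ingredients have precedents. That maxmin agents with a common plausible prior do not bet with each other is due to Billot et al.\ \cite{BCGT}. Eliciting beliefs through a list of offered bets goes back to Savage \cite{Sav}, and trade by mutual consent at posted prices is studied by Hagerty and Rogerson \cite{HR}. The bets that identify means and quantiles are standard in elicitation \cite{LPS}. The Vandermonde device that lets any $k$ experts form a quorum is borrowed from secret sharing \cite{Sha}. Proposition \ref{neg} resembles the bounds on the dimension of convex losses in \cite{RA,FFW}, although no convexity of the contract is assumed here. Collusion among forecasters is also studied in \cite{CS,NR}, where the concern is arbitrage between differing beliefs rather than the exclusion of the uninformed.

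\section{Conclusion}

Screening does not require an informed rival, real or feared. With one observation and any positive cost of side payments, a quorum of $k<m$ lets Alice deter colluding experts down to Kolmogorov ignorance $1/k$, and no further. The contracts rely on risk neutrality and unlimited liability, and an informed expert's gain is small compared with his stake. The best ratio of gain to stake is left open.

\section{Appendix}

Write $y\gg0$ when every entry of $y$ is positive. A \emph{system of bets} is a continuous map $V:[0,1]^{k-1}\to\R^{(k-1)\times m}$ for which there are a constant $c>0$ and points $u(p)\in[0,1]^{k-1}$ such that, for all $p$ and $u$,
\begin{equation}\label{sys}
V(u(p))\,p=0
\qquad\text{and}\qquad
(u-u(p))\cdot V(u)p\ \ge\ c\,\|V(u)p\|_2^2 .
\end{equation}
It \emph{separates} $p$ and $q$ if no $u$ satisfies $V(u)p=V(u)q=0$. Two examples are used.

\medskip
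\noindent\emph{Means.} For $A\in[0,1]^{(k-1)\times m}$ let $V_j(u)(s)=u_j-A_j(s)$. Then \eqref{sys} holds with $u(p)=Ap$ and $c=1$. This system separates $p$ and $q$ exactly when $Ap\ne Aq$.

\medskip
\noindent\emph{Quantiles.} Let $\varphi(z)=\min\{1,\max\{0,z\}\}$. Extend $F_p$ to $[0,m]$ by $F_p(x)=\sum_sp(s)\varphi(x-s+1)$. The extension is nondecreasing and $1$-Lipschitz, with $F_p(0)=0$ and $F_p(m)=1$. Put
\[
V_j(u)(s)=\varphi(mu_j-s+1)-j/k ,
\qquad\text{so that}\qquad V_j(u)p=F_p(mu_j)-j/k .
\]
Let $u_j(p)$ be any root of the last expression. Monotonicity and the Lipschitz bound give $(u_j-u_j(p))V_j(u)p\ge(V_j(u)p)^2/m$, so \eqref{sys} holds with $c=1/m$. Suppose $V(u)p=V(u)q=0$, and put $u_0=0$, $u_k=1$. Then $u_0<u_1<\dots<u_k$, and on $[mu_{j-1},mu_j]$ both $F_p$ and $F_q$ take values in $[(j-1)/k,j/k]$. Hence
\begin{equation}\label{quant}
\text{the quantile system separates every pair with } d(p,q)>1/k .
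\end{equation}

\begin{lemma}\label{build}
Let $2\le k\le n$, $\tau>0$ and $\rho>0$. Let $R$ be a compact set of pairs $(p,q)$, all separated by a system of bets $V$. There is a $k$-admissible contract that deters every cartel for which $\Theta_G$ contains both members of a pair in $R$. Moreover, when $H\neq\emptyset$, no cartel with ignorance at least $\rho$ has a profitable plan.
\end{lemma}

\begin{proof}
No pair $(p,p)$ is separated. After decreasing $\rho$ we may therefore assume that $\rho\le1$ and that $d(p,q)\ge\rho$ on $R$. By compactness there is $\gamma>0$ with
\[
\|V(u)p\|_2^2+\|V(u)q\|_2^2\ge\gamma\qquad\text{for all } u \text{ and all }(p,q)\in R .
\]
Fix
\[
r=\rho/4,\qquad \kappa=\min\{\tau,r/4\},\qquad
0<\eta<\min\Big\{\frac{\kappa c\gamma}{2k},\frac{r^2}{4k}\Big\}.
\]

\medskip
\noindent\emph{Step 1: the contract.} Let $a_i\in\R^{k-1}$ have coordinates $a_{ij}=(i/n)^j/k$. By the Vandermonde determinant, any $k$ of the vectors $(1,a_i)\in\R^k$ are linearly independent. So for each set $Q$ of $k$ experts and each $u$ there is a unique deal $Z=Z^Q(u)$, with zero rows outside $Q$, such that in every state $s$
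\begin{equation}\label{Z}
\sum_i a_iZ_i(s)=V(u)(s),\qquad
(1-\kappa)\sum_iZ_i(s)=-\kappa\,u\cdot V(u)(s).
\end{equation}
It is continuous in $u$. Taking expectations in \eqref{Z} and using uniqueness gives
\begin{equation}\label{fair}
Z^Q(u(p))\,p=0 .
\end{equation}
Alice lists two kinds of deals, and puts a finite measure on the list.
\begin{itemize}
\item \emph{Subsidized deals} are $X=Z^Q(u)+\eta Y$, where $Y$ has entries in $[-1,1]$ and zero rows outside $Q$. Their parties are the members of $Q$. The triples $(Q,u,Y)$ carry the uniform probability measure.
\item \emph{Pairwise deals} are indexed by experts $i\ne j$, a state $t$ and a price $x\in[0,1]$. Their parties are $i$ and $j$, and their only nonzero rows are
\[
X_i(s)=\one\{s\le t\}-x-r,\qquad X_j(s)=x-\one\{s\le t\}.
\]
For each $(i,j,t)$, the price carries Lebesgue measure.
\end{itemize}
A party $i$ \emph{approves} $X$ if $f_i\ne\out$ and $X_if_i\ge0$. A deal is \emph{executed} if all its parties approve. Let $C(f)$ be the integral of $X$ over the executed deals.

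\medskip
\noindent\emph{Step 2: admissibility.} Fix $i$, $p$ and $f_{-i}$. Let $D$ be the set of listed deals to which $i$ is a party and which all their other parties approve. Rejecting pays $0$, and reporting $f_i\in\Delta(S)$ pays
\[
\int_D(X_ip)\,\one\{X_if_i\ge0\} .
\]
Reporting $p$ pays $\int_D\max\{X_ip,0\}$. This proves \eqref{adm}.

For strictness, let $Q$ consist of $i$ and $k-1$ others who report $p$. Take $u=u(p)$ and let $Y$ equal $1/2$ in the rows of $Q$. By \eqref{fair}, every party expects $\eta/2$ under $p$. All parties also gain from nearby subsidized deals, and these have positive measure. So reporting $p$ is strictly better than rejecting.

Now let $f_i\in\Delta(S)$ differ from $p$. The two vectors are linearly independent, so there is a row vector $y$ with
\[
\|y\|_\infty<\tfrac12,\qquad yp=0,\qquad b:=\big(Z_i^Q(u(p))+\eta y\big)f_i\ne0 .
\]
Replace row $i$ of $Y$ by $y-\sigma\,\mathrm{sgn}(b)\one$, where $0<\sigma<\min\{1/2,|b|/\eta\}$. Then $X_ip$ and $X_if_i$ are nonzero and have opposite signs, while the other parties still gain strictly. The same holds for nearby deals. On this set of positive measure, the report $f_i$ either executes a losing deal or blocks a winning one. So \eqref{adm} is strict.

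\medskip
\noindent\emph{Step 3: weights.} For $p\in\Delta(S)$ define
\[
\lambda_i^p=1-\kappa+\kappa\,a_i\cdot u(p)\ \in[1-\kappa,1].
\]
By \eqref{Z}, $\lambda^p\cdot Z^Q(u)p=-\kappa\,(u-u(p))\cdot V(u)p$. By \eqref{sys}, every subsidized deal therefore satisfies
\begin{equation}\label{sub}
\lambda^p\cdot Xp\ \le\ k\eta-\kappa c\,\|V(u)p\|_2^2 .
\end{equation}
Every pairwise deal satisfies
\begin{equation}\label{pair}
\lambda^p\cdot Xp=(\lambda_i^p-\lambda_j^p)(F_p(t)-x)-\lambda_i^pr\ \le\ \kappa-(1-\kappa)r\ \le\ -r/2 .
\end{equation}
Since $\kappa\le\tau$, every side agreement satisfies, in each state,
\begin{equation}\label{side}
\sum_{i\in G}\lambda_i^pT_i(s)=\sum_{i,j\in G}\pi_{ij}(s)\big((1-\tau)\lambda_j^p-\lambda_i^p\big)\ \le\ 0 .
\end{equation}
For fixed reports $f_G$ put
\[
\Psi(p)=\sum_{i\in G}\lambda_i^p\,C_i(f_G,p_H,\out)\,p .
\]
It suffices to find $p,q\in\Theta_G$ such that $\Psi(p)+\Psi(q)\le0$ for every $f_G$. Indeed, by \eqref{side}, every plan then has
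\[
\sum_{i\in G}\big(\lambda_i^pU_i(p)+\lambda_i^qU_i(q)\big)\le0 ,
\]
whereas a profitable plan would make every term positive.

\medskip
\noindent\emph{Step 4: $H=\emptyset$.} Take $(p,q)\in R$ with $p,q\in\Theta_G$. The executed deals do not depend on the true odds, and all their parties belong to $G$. For a subsidized deal, \eqref{sub} gives
\[
\lambda^p\cdot Xp+\lambda^q\cdot Xq\le2k\eta-\kappa c\gamma<0 .
\]
For a pairwise deal, \eqref{pair} bounds the same sum by $-r$. Integrating gives $\Psi(p)+\Psi(q)\le0$.

\medskip
\noindent\emph{Step 5: $H\neq\emptyset$.} Take any $p,q\in\Theta_G$ with $d(p,q)\ge\rho$. If all members reject, then $\Psi(p)=\Psi(q)=0$. Otherwise some member $i$ reports a forecast $f_i$, and we may assume that $d(f_i,p)\ge\rho/2=2r$.

When the odds are $p$, every executed deal has $X_lp\ge0$ for all $l\notin G$. Its contribution to $\Psi(p)$ is thus at most $\lambda^p\cdot Xp$. The same holds for $q$, so \eqref{sub} and \eqref{pair} give $\Psi(q)\le k\eta$.

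Choose $j\in H$ and $t$ with $|F_{f_i}(t)-F_p(t)|\ge2r$, and let $x_0$ be the smaller of $F_{f_i}(t)$ and $F_p(t)$. Consider the pairwise deals on $t$ between $i$ and $j$ in which the expert with the larger value receives $\one\{s\le t\}-x-r$. Under $p$ they are executed for all $x\in[x_0,x_0+r]$. Hence $\Psi(p)\le k\eta-r^2/2$, and $\Psi(p)+\Psi(q)\le2k\eta-r^2/2<0$.
\end{proof}

\begin{lemma}\label{flat}
Let $K\subseteq\R^{k\times m}$ be convex. Suppose that for every $p\in\Delta(S)$ some $X\in K$ has $Xp\gg0$.
\begin{enumerate}
\item[(a)] For every probability vector $\lambda\in\R^k$, some $X\in K$ has $\lambda^{\top}X\gg0$.
\item[(b)] For every $p_0\in\Delta(S)$ there are $X\in K$ and $A\in\R^{(k-1)\times m}$ such that $Xp\gg0$ for all $p\in\Delta(S)$ with $Ap=Ap_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise the convex set $\{\lambda^{\top}X:X\in K\}$ misses the open positive orthant. Separating the two sets gives $p\in\Delta(S)$ with $\lambda^{\top}Xp\le0$ for all $X\in K$, contrary to the hypothesis.

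(b) Let $\Lambda$ be the set of probability vectors in $\R^k$. A matrix that satisfies (a) for $\lambda$ also satisfies it near $\lambda$. Take a finite cover of $\Lambda$ by such neighborhoods, and average the matrices with a subordinate partition of unity. This gives a continuous map $X:\Lambda\to K$ with $\lambda^{\top}X(\lambda)\gg0$ for all $\lambda$.

We now argue as in the proof of existence of competitive equilibrium. Let $\Pi$ be the Euclidean projection onto $\Lambda$. By Brouwer's theorem, the map $\lambda\mapsto\Pi(\lambda-X(\lambda)p_0)$ has a fixed point $\lambda^*$. Put $X=X(\lambda^*)$ and $z=Xp_0$. The fixed point property says that $(\lambda-\lambda^*)\cdot z\ge0$ for all $\lambda\in\Lambda$. Hence $z_i\ge\lambda^*\cdot z>0$ for every $i$.

Let $A$ have rows $X_i/z_i-X_k/z_k$ for $i<k$. Then $Ap_0=0$. If $p\in\Delta(S)$ and $Ap=0$, then $Xp=\alpha z$ for some scalar $\alpha$. Since $\alpha\,\lambda^*\cdot z=(\lambda^*)^{\top}Xp>0$, we have $\alpha>0$, and so $Xp\gg0$.
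\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{pos}}
\begin{proof}
Apply Lemma \ref{build} with $R=\{(p,q):d(p,q)\ge\delta\}$. If $\delta>1/k$, the quantile system separates these pairs by \eqref{quant}. If $k\ge m$, use the system of means, with the indicators of the first $m-1$ states among the rows of $A$. It separates all distinct pairs.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{neg}}
\begin{proof}
Let $G=\{1,\dots,k\}$. Let $K$ be the convex hull of the matrices formed by the first $k$ rows of $C(f_G,\out)$, as $f_G$ varies. Each element of $K$ is the expected deal of a plan without side payments, and $K$ satisfies the hypothesis of Lemma \ref{flat}. Part (b) of that lemma gives the first claim, because $\{p\in\Delta(S):Ap=Ap_0\}$ is compact.

Let $k<m$. For $y\in[-1,1]^k$ define $p_y$ by
\[
F_{p_y}(t)=\frac{2t-1+y_t}{2k}\quad(t\le k),\qquad F_{p_y}(t)=1\quad(t>k).
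\]
This is a distribution, since $F_{p_y}(t)\in[(t-1)/k,t/k]$ for $t\le k$. Apply the first claim to $p_0$, the distribution with $y=0$. The map $y\mapsto A(p_y-p_0)$ is the restriction of a linear map from $\R^k$ to $\R^{k-1}$, so it vanishes at some $y$ with $\|y\|_\infty=1$. Then $p_y$ and $p_{-y}$ both lie in $\Theta_G$, and $d(p_y,p_{-y})=1/k$.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{other}}
\begin{proof}
The set $\Theta_G$ of Proposition \ref{neg} is cut out of the nonnegative orthant by $k$ linear equations, counting $\sum_sp(s)=1$. Each of its vertices therefore has at most $k$ nonzero coordinates.

(a) Suppose the quantile system does not separate $p$ and $q$. By \eqref{quant}, $p-q$ lies in
\[
\{x:\|x\|_\infty\le2/k,\ \|x\|_1\le2\}.
\]
Each extreme point of this polytope has $k$ entries equal to $\pm2/k$ and all others zero, so it has norm $2h$. Thus all pairs with $\|p-q\|\ge\delta>2h$ are separated, and Lemma \ref{build} gives the upper bound.

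For the lower bound, apply Proposition \ref{neg} with $p_0$ uniform on $2k$ states. Since $p_0$ is a mixture of vertices of $\Theta_G$, some vertex $p$ is supported on these states. At least $k$ entries of $p-p_0$ equal $-1/(2k)$. A symmetric norm is monotone in the absolute values of the coordinates, so $\|p-p_0\|\ge h/2$.

(b) Apply Proposition \ref{neg} with $p_0$ uniform on $S$, and write $p_0=\sum_v\alpha_vp^v$ as a mixture of vertices of $\Theta_G$. Each vertex has entropy at most $\log_2k$. For every $g\in\Delta(S)$,
\[
\sum_v\alpha_v\sum_sp^v(s)\log_2\frac{p^v(s)}{g(s)}
\ \ge\ -\log_2k+\frac1m\sum_s\log_2\frac1{g(s)}\ \ge\ \log_2\frac mk .
\]
This proves the lower bound.

For the upper bound, partition $S$ into $k$ nonempty blocks of size at most $\lceil m/k\rceil$, and fix $\beta>0$. Let $R$ be the set of pairs whose masses differ by at least $\beta$ on some block. The system of means given by the indicators of $k-1$ blocks separates these pairs. Take the contract of Lemma \ref{build}, a cartel that it does not deter, and any $q\in\Theta_G$. Then $p(B)\le q(B)+\beta$ for every $p\in\Theta_G$ and every block $B$. Define a distribution by
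\[
g(s)=\frac{q(B)+\beta}{(1+k\beta)\,|B|}\qquad(s\in B).
\]
For $p\in\Theta_G$ we have $p(s)/g(s)\le(1+k\beta)\lceil m/k\rceil$. So the redundancy of $\Theta_G$ is at most $\log_2\lceil m/k\rceil+\log_2(1+k\beta)$. Let $\beta\to0$.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{free}}
\begin{proof}
Take a $k$-admissible contract, let $H=\emptyset$, and define $G$ and $K$ as in the proof of Proposition \ref{neg}. Lemma \ref{flat}(a) with equal weights gives $X\in K$ with $\sum_iX_i(s)>0$ in every state. Sharing this total equally proves (a).

\medskip
\noindent\emph{Lower bound in (b).} Let $A$ consist of the first $k-1$ rows of $X$. Choose $p,q$ with $Ap=Aq$ and $\|p-q\|\ge g_k$. Give every member the set $\Theta=\{p'\in\Delta(S):Ap'=Ap\}$. The first $k-1$ expected payments are constant on $\Theta$, so
\[
\sum_i\min_{p'\in\Theta}X_ip'=\min_{p'\in\Theta}\sum_iX_ip'>0 .
\]
Lump sums that equalize the members' worst-case payments make the plan profitable.

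\medskip
\noindent\emph{Upper bound in (b).} Let $\delta>g_k$. Choose $A$ such that $Ap\neq Aq$ whenever $\|p-q\|\ge\delta$. After rescaling its rows and adding constants, its entries lie in $[0,1]$. By compactness there are $\gamma>0$ and $\rho\in(0,1]$ such that all these pairs have $\|Ap-Aq\|_\infty\ge\gamma$ and $d(p,q)\ge\rho$.

Build the contract of Lemma \ref{build} from the system of means for $A$, now with
\[
r=\rho/4,\qquad\kappa=0,\qquad0<\eta<\min\{r\gamma/k,\ r^2/(4k)\}.
\]
Steps 2, 3 and 5 do not use $\kappa>0$. So the contract is $k$-admissible, and only the case $H=\emptyset$ remains.

Take $p,q\in\Theta_G$ with $\|p-q\|\ge\delta$, named so that $A_jp\ge A_jq+\gamma$ for some $j$. Put $\theta_i=ra_{ij}\in[0,r]$ and
\[
\Phi(X)=\sum_i\big(\theta_iX_ip+(1-\theta_i)X_iq\big).
\]
Costless lump sums have $\Phi(T)=0$. By \eqref{Z} with $\kappa=0$,
\[
\Phi(Z^Q(u))=r\,V_j(u)(p-q)\le-r\gamma ,
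\]
so every subsidized deal has $\Phi(X)\le k\eta-r\gamma<0$. A pairwise deal between $i$ and $l$ has
\[
\Phi(X)=-r+(\theta_i-\theta_l)(F_p(t)-F_q(t))\le0 .
\]
Hence $\Phi\le0$ on the expected deal of every plan, whereas a profitable plan would have $\Phi>0$.

\medskip
\noindent\emph{Kolmogorov distance.} Fix $A$, and let $P=\{Ap:p\in\Delta(S)\}$ have dimension $\ell\le k-1$. If $\ell=0$, the maximum in the definition of $g_k$ is $1$. Otherwise take $\alpha\in(m^{-1/(k-1)},1)$, and let $e_s$ be the point mass at $s$. Each of the $m$ sets $(1-\alpha)Ae_s+\alpha P$ lies in $P$ and has a fraction $\alpha^\ell>1/m$ of its $\ell$-dimensional volume. So two of them meet, say those of $s<s'$. This gives distributions
\[
p=(1-\alpha)e_s+\alpha p',\qquad q=(1-\alpha)e_{s'}+\alpha q'
\]
with $Ap=Aq$ and $F_p(s)-F_q(s)\ge1-2\alpha$. Let $\alpha$ decrease to $m^{-1/(k-1)}$.

\medskip
\noindent\emph{Euclidean norm.} For $1\le\ell<m$ let
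\[
W_\ell=\inf_{A\in\R^{\ell\times m}}\max\{\|x\|_2:Ax=0,\ \|x\|_1\le1\}.
\]
By the theorem of Kashin \cite{Kas} and Garnaev and Gluskin \cite{GG} (see also \cite{FPRU}), $W_\ell$ is within absolute constant factors of $\min\{1,\sqrt{\ln(em/\ell)/\ell}\}$. The differences of distributions are exactly the vectors with $\sum_sx(s)=0$ and $\|x\|_1\le2$. Hence $2W_k\le g_k\le2W_{k-1}$. For $2\le k<m$, the estimates at $\ell=k-1$ and $\ell=k$ differ by at most an absolute factor.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{strict}}
\begin{proof}
It suffices to show that the convex hull of $\{C(f):f\in\Delta(S)^n\}$ contains a matrix with all entries positive. If it does not, separation gives a nonzero, nonnegative $n\times m$ matrix $J$ with
\[
\sum_{i,s}J_i(s)\,C_i(f)(s)\le0\qquad\text{for all } f\in\Delta(S)^n .
\]
Write row $i$ of $J$ as $\lambda_ip_i$, with $\lambda_i\ge0$ and $p_i\in\Delta(S)$. At the profile $f=(p_1,\dots,p_n)$ the left side equals $\sum_i\lambda_iC_i(f)p_i$, which is positive by hypothesis. This is a contradiction.
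\end{proof}

\end{document}
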